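# The Switching Boundary of Dynamic Fees in Competition between Deep DEXs

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralised exchanges (DEXs) that compete through dynamic fees switch between two fee regimes at a weighted average of the oracle price and their rivals' exchange rates. We ask what the weights are once every pool anticipates its rivals' trades. We answer this for $M$ identical pools in the model of Baggiani, Herdegen and Sánchez-Betancourt, with a constant or random-walk oracle, in the limit where the price impact of a trade is small relative to its fee. Within the class of fees that depart from the base fee at most linearly in the price displacement, there is exactly one asymptotic Markov equilibrium, and three Riccati equations determine it. For a sufficiently narrow price range, it also withstands arbitrary deviations. Its boundary gives the rivals less weight than the order flow does: far from the horizon, the sensitivity to rivals is multiplied by $(M-1)/(M+1)$. The known closed-form rule, which freezes the rivals' inventories, is not an asymptotic equilibrium. If the horizon tends to infinity after the deep-pool limit, that rule earns the largest joint revenue rate in the class.

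*Keywords:* automated market makers, dynamic fees, Markov perfect equilibrium, diffusion limit, collusion.

*Mathematics Subject Classification (2020):* 91A15, 93E20, 91B70.

*JEL Classification:* C73, D43, G23.

## 1 Introduction

An automated market maker (AMM) earns its income from fees, and current protocols allow these fees to respond to prices elsewhere. When several pools list the same pair, a designer has to choose which prices to respond to. The choice is summarised by the *switching boundary*, the exchange rate at which the pool stops charging more for buys and starts charging more for sells.

Baggiani et al. (2025) study dynamic fees for a single pool in the market-making framework of Avellaneda and Stoikov (2008). Baggiani et al. (2026), henceforth BHS, introduce the game between several pools and find numerically that the boundary is a weighted average of the oracle price and the rivals' rates. Their closed-form fees come from deleting the terms of the dynamic programming equation that describe the rivals' trades. We call these fees the *frozen rule*. BHS give no error bound for it. Other models of fee competition between pools appear in Fritsch (2021) and Ghasemlu (2026).

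The literature on competing market makers includes Luo and Zheng (2021), Guo and Jin (2025), and Boyce and Neuman (2026), the last of whom work with linearised order flow. Quadratic approximations of exponential Hamiltonians are used for a single agent by Bergault et al. (2021) and Baggiani et al. (2025). Closed-loop equilibria of games that are linear-quadratic from the outset are studied by Carmona et al. (2015) and Micheli et al. (2023). To our knowledge, no earlier work identifies a limit of the equilibria of the BHS jump game, or the equilibrium weights in its boundary.

In this paper, we do both for deep, identical pools. Let $h^2$ be the ratio of the price impact of one trade to the base fee per unit traded. In suitable units, revenue is of order $h^{-2}$, and a flat fee already captures this leading term. The gain from dynamic fees is of order one. We therefore call a fee rule an *asymptotic equilibrium* only if the gain from deviating tends to zero with $h$. Unless stated otherwise, fees lie in a band around the base fee whose width grows linearly with the price displacement, with an arbitrarily large fixed slope.

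We obtain three results. First, an explicit linear rule is an equilibrium up to an error $O(h)$, and every asymptotic Markov equilibrium in the band converges to it. If the price range is narrow enough, the error bound also holds against deviations outside the band.

Second, this rule puts strictly less weight on the rivals than the frozen rule does. Let $k^0$ and $k^1$ be the sensitivities of the order flow to the oracle price $S$ and to each rival's rate $Z^j$. As the remaining time grows, the limiting boundary of pool $i$ tends to
$$
Z^i=\frac{k^0S+\frac{M-1}{M+1}\,k^1\sum_{j\ne i}Z^j}{k^0+\frac{M-1}{M+1}\,k^1(M-1)}. \tag{1.1}
$$
The frozen rule gives the same formula without the factor $\frac{M-1}{M+1}$. In a duopoly with $k^0=k^1$, the rival's weight is thus $1/4$ instead of $1/2$.

Third, if the horizon tends to infinity after $h\to0$, the frozen rule earns the cartel's revenue rate. In a duopoly, a pool that deviates from it can gain at least twice the whole advantage of the frozen rule over a flat fee.

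The proofs use two known ideas. One is the link between exponential intensities and relative entropy, as in Todorov (2009). The other is to compare a Nash system with a smooth approximate solution along equilibrium paths, as in Cardaliaguet et al. (2019).

Section 2 sets up the model and states the equilibrium theorem. Section 3 locates the switching boundary, Section 4 compares revenues, and Section 5 concludes. Appendices A to C contain the proofs that concern the passage to the limit.

## 2 Multiple-player model

There are $M\ge2$ identical constant-function market makers. Given $k^0,k^1>0$, put
$$
k:=k^0+(M-1)k^1,\qquad \theta:=\frac{(M-1)k^1}{k}\in(0,1),\qquad \eta:=\frac1{M-1}.
$$
Fix a smooth decreasing level function $\varphi$ with $\varphi''>0$, a smooth positive function $\psi$ with $\psi'>0$, and a number $\rho>0$ that sets the price range. For small $h>0$, each pool has the level function $\varphi_h(y):=h^{-2}\varphi(h^2y)$, and its holding of the risky asset lies in the grid
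$$
y^n:=h^{-2}\psi(h^2n),\qquad |n|\le N:=\lfloor\rho/h^2\rfloor .
$$
As $h\to0$, the pools become deep, while the trade size and the price range stay of order one.

The trade sizes and exchange rates for selling to a pool ($+$) and buying from it ($-$) are
$$
\Delta_\pm(n):=|y^{n\pm1}-y^n|,\qquad Z_\pm(n):=\frac{|\varphi_h(y^{n\pm1})-\varphi_h(y^n)|}{\Delta_\pm(n)}.
$$
The marginal rate is $Z(h^2n)$, where $Z:=-\varphi'\circ\psi$. After rescaling $h$, we may assume that $k\psi'(0)Z'(0)=-1$. Then $h^2$ has the meaning given in the introduction. The baseline duopoly of BHS has $\theta=1/2$, $h^2=0.1$ and $\rho=2$.

We describe pool $i$ by $x_i:=hn_i$. The oracle price is $S:=Z(0)+Z'(0)hx_0$. Here $x_0$ jumps by $\pm h$, each with intensity $\sigma^2/(2h^2)$, and is stopped at $\pm Nh$. This is a grid version of the Brownian oracle of BHS, and $\sigma=0$ is the constant-oracle case that they solve. The state is $x=(x_0,\dots,x_M)$, the state process is $X$, and $\langle x\rangle:=(1+|x|^2)^{1/2}$.

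Pool $i$ chooses bounded predictable proportional fees $\mathfrak p^i$ for sells and $\mathfrak m^i$ for buys. As in the dynamic programming equations of BHS, a trade pays it $\mathfrak p^iZ^i_+\Delta^i_+$ or $\mathfrak m^iZ^i_-\Delta^i_-$. We take as controls the relative departures from the *base fee* $1/k$,
$$
f^i_+:=k\,\mathfrak p^iZ^i_+\Delta^i_+-1,\qquad f^i_-:=k\,\mathfrak m^iZ^i_-\Delta^i_--1 .
$$
We choose the unit of time so that the common baseline intensity is $e/(2h^2)$. The order intensities of BHS then read
$$
\alpha^i_\pm=\frac{e^{\beta^i_\pm-f^i_\pm}}{2h^2}\,\mathbf 1_{\{\pm n_i<N\}},\qquad
\beta^i_\pm:=\pm k\Delta^i_\pm(Z^i_\pm-R^i_\pm),\qquad
R^i_\pm:=(1-\theta)S+\theta\eta\sum_{j\ne i}Z^j_\pm .
$$
Unless stated otherwise, sums over $i$ or $j$ run over pools, and sums over $\pm$ run over feasible trades. For a horizon $T>0$, pool $i$ maximises
$$
J^i(t,x):=\mathbb E_{t,x}\int_t^Tr^i\,ds,\qquad r^i:=\sum_\pm\alpha^i_\pm(1+f^i_\pm)-h^{-2}.
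$$
This is $k$ times its expected fee revenue, less the constant $(T-t)/h^2$.

A profile of fees is *Markov* if it is a Borel function of time and the current state. Fees lie in the *$K$-band* if $|f^i_\pm|\le Kh\langle x\rangle$. The *regret* of a Markov profile at $(t,x)$ is the supremum of the gains in $J^i$ that a single pool can obtain by deviating. The *$K$-regret* allows only deviations in the $K$-band.

Throughout, $\tau:=T-t$. Constants $C,c>0$, and those implicit in $O(\cdot)$, do not depend on $t$, $x$ or small $h$. "Locally uniformly" means uniformly over $t\in[0,T]$ and grid states in any bounded set.

To describe the limit, set
$$
\xi_i:=x_i-x_0,\qquad \mu_i:=\eta\sum_{j\ne i}\xi_j,\qquad \ell_i:=\theta\mu_i-\xi_i .
$$
Since $Z^i-S=Z'(0)h\xi_i+O(h^2\langle x\rangle^2)$, the variables $\xi_i$ and $\mu_i$ measure the mispricing of pool $i$ and the average mispricing of its rivals. A family of Markov profiles is *nearly linear with speeds $u$* if
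$$
f^i_\pm=\pm h(\ell_i-u_i)+O(h^2\langle x\rangle^2),
$$
where each $u_i(t,x)$ is linear in $x$, continuous in $t$ and independent of $h$. Lemma A.2 shows that $J^i$ then converges to
$$
\bar J^i:=\mathbb E\int_t^T\Big(\ell_iu_i-\frac{u_i^2}2-\frac{1-\theta}2\Big)ds,\qquad dX^j=u_j\,ds+dW^j,\quad dX^0=\sigma\,dW^0, \tag{2.1}
$$
for independent Brownian motions $W^0,\dots,W^M$. The Nash system of the game (2.1) is
$$
\partial_\tau V^i=\frac12\sum_j\partial_{jj}V^i+\frac{\sigma^2}2\partial_{00}V^i-\frac{1-\theta}2+\frac{u_i^2}2+\sum_{j\ne i}u_j\partial_jV^i,\qquad u_j=\ell_j+\partial_jV^j, \tag{2.2}
$$
with $V^i=0$ at $\tau=0$. Consider the Riccati equations
$$
\begin{aligned}
a'&=-a(a+\theta)+\eta bd, & a(0)&=1-\theta,\\
b'&=a(\theta-2b)-\eta bd, & b(0)&=0,\\
d'&=-d^2+2\eta d(\theta-d)+a(\theta-2d)-\eta bd,\qquad & d(0)&=\theta .
\end{aligned}\tag{2.3}
$$

**Lemma 2.1.** *The solution of (2.3) exists for all $\tau\ge0$. For $\tau>0$ it satisfies*
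$$
a>0,\qquad 0<b<\theta/2,\qquad 0<d<\theta,\qquad a+b<1-\theta .
$$
*The system (2.2) is solved by*
$$
V^i=\tfrac12(1-a-d)\xi_i^2-(\theta-d)\xi_i\mu_i+\tfrac12(\theta-b-d)\mu_i^2+\nu(\tau),
$$
*with speeds $u^*_i=-a\xi_i+d(\mu_i-\xi_i)$, where $\nu(0)=0$ and*
$$
\nu'=\tfrac12\big[\theta-a-d+\eta(\theta-b-d)\big]+\tfrac{\sigma^2}2(1-\theta-a-b). \tag{2.4}
$$

*Proof.* We have $b'(0)>0>d'(0)$ and $(a+b)'=-a(a+2b)$, so the solution enters the stated region. While it stays there, $a+b$ decreases and $a'\ge-a(a+\theta)$, so $a$ cannot vanish in finite time. Given $a>0$, the vector field points strictly inwards on $d=0$, $d=\theta$ and $b=0$. Given $d>0$, it does so on $b=\theta/2$. The solution therefore never leaves this bounded region.

The average speed of the rivals of pool $i$ is $\eta d\,\xi_i-(a+\eta d)\mu_i$. Matching the coefficients of $\xi_i^2$, $\xi_i\mu_i$ and $\mu_i^2$ in (2.2) gives
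$$
\begin{aligned}
(a+d)'&=-(a+d)^2+2\eta d(\theta-d),\\
d'&=-(a+d)d+(\theta-d)(a+\eta d)+\eta d(\theta-b-d),\\
(b+d)'&=-d^2+2(a+\eta d)(\theta-b-d).
\end{aligned}
$$
These equations are equivalent to (2.3). The constant terms give (2.4). ∎

Let $\nabla^j_\pm F$ denote the change in a function $F$ when $x_j$ moves by $\pm h$. The *Riccati rule* is
$$
f^{*i}_\pm:=-\nabla^i_\pm V^i=\mp h\big[(1-a-d)\xi_i-(\theta-d)\mu_i\big]-\tfrac{h^2}2(1-a-d). \tag{2.5}
$$
It is nearly linear with speeds $u^*$, lies in the $3$-band, and does not depend on $\sigma$.

**Theorem 2.2.** *Fix $T,\rho>0$, $\sigma\ge0$ and $K\ge3$.*

1. *Under $f^*$, we have $J^i=V^i+O(h)$ and the $K$-regret is $O(h)$, both locally uniformly.*
2. *There is $\rho_0>0$, depending on $T$ and the other model parameters, such that for $\rho\le\rho_0$ the regret of $f^*$ against all deviations is $O(h)$, locally uniformly.*
3. *Along a sequence $h\to0$, let $f$ be Markov profiles in the $K$-band, not necessarily symmetric, whose $K$-regrets tend to zero locally uniformly. Then, locally uniformly,*
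$$
J^i\to V^i\qquad\text{and}\qquad \frac1{h^2}\,\mathbb E_{t,x}\int_t^T\sum_{i,\pm}|f^i_\pm-f^{*i}_\pm|^2\,ds\to0 .
$$
4. *For every small $h$, the game restricted to the $K$-band has an exact Markov perfect equilibrium, and these equilibria converge as in part 3.*

The proof is in Appendix B.

**Remark 2.3.** Part 3 applies to exact equilibria of the unrestricted game whenever they lie in one $K$-band for all small $h$. We do not prove that they do. Part 2 is our equilibrium result for the unrestricted game.

## 3 The switching boundary

By (2.5), the buy and sell fees of the Riccati rule coincide exactly when $\xi_i=\omega(\tau)\mu_i$, where
$$
\omega(\tau):=\frac{\theta-d(\tau)}{1-a(\tau)-d(\tau)},\qquad\tau>0.
$$
In terms of exchange rates, and up to $O(h^2\langle x\rangle^2)$, this is the boundary
$$
Z^i=(1-\omega)S+\omega\,\eta\sum_{j\ne i}Z^j .
$$

**Theorem 3.1.** *For every $\tau>0$, we have $0<\omega(\tau)<\theta$. As $\tau\to\infty$,*
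$$
(a,b,d)\to\Big(0,\,0,\,\frac{2\theta}{M+1}\Big),\qquad \omega\to\frac{\theta(M-1)}{M+1-2\theta}.
$$
*Equivalently, $\frac{\omega}{1-\omega}\to\frac{M-1}{M+1}\cdot\frac{\theta}{1-\theta}$, which is (1.1).*

*Proof.* Lemma 2.1 gives $\omega>0$. The inequality $\omega<\theta$ is equivalent to $F:=(1-\theta)d-\theta a>0$. Put $s:=a/(1-\theta)$ and substitute $d=\theta s+F/(1-\theta)$ in (2.3). This yields
$$
F'=\gamma(\tau)F+\theta s\big[(1-\theta)(1-s)(1+2\eta\theta)-\eta b\big]
$$
for a continuous function $\gamma$. For $\tau>0$, Lemma 2.1 gives $0<b<(1-\theta)(1-s)$. Since $\eta\le1$, the bracket is positive. As $F(0)=0$, we get $F>0$.

Next, $(a+b)'\le-a^2$. Hence $a+b$ converges and $a$ is square integrable. Since $a$ is Lipschitz, $a\to0$, and so $b$ converges. From $b<\theta/2$ we obtain
$$
d'\ge d\big(\tfrac32\eta\theta-2a-(1+2\eta)d\big),
$$
so $\liminf d>0$. The equation $b'=-\eta bd+o(1)$ now forces $b\to0$. Finally,
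$$
d'=d\big(2\eta\theta-(1+2\eta)d\big)+o(1).
$$
Together with $\liminf d>0$, this gives $d\to2\eta\theta/(1+2\eta)=2\theta/(M+1)$. ∎

We now compare with the frozen rule of BHS (their Theorems 2.2 and A.1). Fix all coordinates except $x_i=hn$. Let $A$ be the matrix indexed by $|n|\le N$ whose only nonzero entries are $A_{n,n\pm1}=e^{\beta^i_\pm(n)}/(2h^2)$. In our notation, their rule is
$$
w:=e^{\tau A}\mathbf 1,\qquad f^{\circ i}_\pm(n):=\log\frac{w(n)}{w(n\pm1)}. \tag{3.1}
$$

**Theorem 3.2.** *Fix $T,\rho>0$ and $\sigma\ge0$. The frozen rule is nearly linear with speeds $u^\circ_i=\ell_i/(1+\tau)$, so its limiting boundary has weight $\theta$ for every $\tau>0$. Moreover, the supremum of its regret over some bounded set of pairs $(t,x)$ stays bounded away from zero as $h\to0$.*

*Proof.* Near linearity is proved in Appendix C. In particular, $f^\circ$ lies in some $K$-band with $K\ge3$.

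If the last claim failed, a diagonal argument would give a sequence $h\to0$ along which the regret vanishes locally uniformly. Theorem 2.2(3) would then apply. However, Lemma A.2 gives
$$
\frac1{h^2}\,\mathbb E_{0,0}\int_0^T\sum_{i,\pm}|f^{\circ i}_\pm-f^{*i}_\pm|^2ds\;\to\;2\,\mathbb E\int_0^T|u^\circ-u^*|^2ds .
$$
The limit is positive. Indeed, $u^\circ$ and $u^*$ are different linear functions of $\xi$ because $\omega<\theta$, and under (2.1) the vector $\xi$ is a nondegenerate Gaussian at positive times. ∎

**Remark 3.3.** With $a=b=0$, the stationary form of (2.3) is $d^2=2\eta d(\theta-d)$, which has two roots. The speeds of the frozen rule tend to zero, corresponding to the root $d=0$: its fees cancel the pull of the rivals' quotes on the order flow. Backward induction selects the other root, at which the pools let their rates revert to one another with coefficient $2\theta/(M+1)$.

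## 4 Revenue comparisons

Start the game at $x=0$. The *revenue rate* of a symmetric fee rule is
$$
\lim_{T\to\infty}\frac1T\lim_{h\to0}J^i(0,0).
$$
Put
$$
g_0:=\tfrac12\big(\theta+(1-\theta)\sigma^2\big),\qquad g_1:=\tfrac14\big(1+(1-\theta)\sigma^2\big).
$$

**Theorem 4.1.**

1. *For fixed $K$ and $T$, every profile in the $K$-band satisfies $\frac1M\sum_iJ^i(0,0)\le g_0T+O(h)$.*

2. *The revenue rates are as follows.*

| Fee rule | Revenue rate |
|---|---|
| Frozen rule $f^\circ$ | $g_0$ |
| Riccati rule $f^*$ | $g_0-\dfrac{\theta}{2(M+1)}$ |
| Flat fee of $1/k$ per trade | $g_0-g_1$ |

3. *The regret $\mathrm{Reg}$ of the frozen rule at $(0,0)$ satisfies*
$$
\liminf_{T\to\infty}\frac1T\liminf_{h\to0}\mathrm{Reg}\;\ge\;\frac12\Big[\frac\theta{M-1}+(1-\theta)\big(1+(M-1)\sigma^2\big)\Big].
$$
*For $M=2$, the right-hand side equals $2g_1$.*

Thus the frozen rule earns the best rate available to a cartel whose fees lie in a band. For $M=2$, $\theta=1/2$ and $\sigma=0$, competition removes one third of the cartel's advantage over a flat fee.

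*Proof.* Write $\ell=-Q\xi$. The matrix $Q$ is symmetric, has unit diagonal, and has eigenvalues $1-\theta$ and $1+\theta\eta$. The function $\Pi:=\frac12\xi^\top Q\xi\ge0$ satisfies
$$
\nabla^i_\pm\Pi=\mp h\ell_i+h^2/2,\qquad \partial_{00}\Pi=M(1-\theta).
$$

*Part 1.* Let $\mathcal L$ be the generator of $X$. Since $\max_fe^{-f}(1+f+q)=e^q$, the estimates (A.1) give
$$
\sum_ir^i+\mathcal L\Pi\le\sum_i\Big(\sum_\pm\frac{e^{\beta^i_\pm+\nabla^i_\pm\Pi}}{2h^2}-\frac1{h^2}\Big)+\frac{\sigma^2}2M(1-\theta)\le Mg_0+Ch\langle x\rangle^3 .
$$
The claim follows from Dynkin's formula, Lemma A.1 and $\Pi\ge0=\Pi(0)$.

*Part 2.* For the Riccati rule, the rate is $\lim\nu'$, which we read off from (2.4) and Theorem 3.1. For the other two rules, Lemma A.2 lets us work in (2.1). There, Itô's formula for $\Pi$ gives
$$
\sum_i\bar J^i=Mg_0T-\mathbb E\,\Pi(X_T)-\frac12\,\mathbb E\int_0^T|u|^2dt. \tag{4.1}
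$$
The flat fee has $u=\ell$. Then $\xi$ is a stable Ornstein–Uhlenbeck process, so $\mathbb E\Pi$ is bounded. Since $\frac d{dt}\mathbb E\Pi=2Mg_1-\mathbb E|\ell|^2$, the rate is $g_0-g_1$.

For the frozen rule, the components of $\xi$ in an eigenbasis of $Q$ solve equations of the form
$$
d\chi=-\frac{\gamma\chi}{1+\tau}\,dt+dB,\qquad\chi_0=0,
$$
where $\gamma>0$ and $B$ is a multiple of a Brownian motion. With $\gamma':=\min(2\gamma,\frac12)$,
$$
\mathbb E\chi_t^2=C\int_\tau^T\Big(\frac{1+\tau}{1+s}\Big)^{2\gamma}ds\le 2C(1+\tau)^{\gamma'}(1+T)^{1-\gamma'},
$$
where $C$ does not depend on $T$. Hence
$$
\mathbb E\chi_T^2+\mathbb E\int_0^T\frac{\chi_t^2}{(1+\tau)^2}\,dt=o(T). \tag{4.2}
$$
The last two terms of (4.1) are therefore $o(T)$, and the rate is $g_0$.

*Part 3.* We exhibit a nearly linear deviation for pool $1$, and again work in (2.1). Write $\xi=\xi_1$ and $\mu=\mu_1$. Fix $\varepsilon>0$ and $0<m<1+(1-\theta)/(\theta\eta)$, and set $\Xi:=\xi-m\mu$. The rivals' average speed is
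$$
\bar u=\frac{-\gamma\mu+\theta\eta\,\Xi}{1+\tau},\qquad\gamma:=1-\theta+\theta\eta(1-m)>0 .
$$
Let pool $1$ use the speed $u_1=m\bar u-\varepsilon\Xi$. Then $\Xi$ is an Ornstein–Uhlenbeck process, and $\mathbb E\Xi_t^2\le C/\varepsilon$ with $C$ independent of $\varepsilon$ and $T$.

By variation of constants, $\mu$ is the sum of a process satisfying (4.2) and a process whose $L^2$ norm is at most $(\theta\eta/\gamma)\sup_t\|\Xi_t\|_{L^2}$. It follows that $\mathbb E\mu_T^2$, $\mathbb E\xi_T^2$, $\mathbb E\int\bar u^2dt$ and $\mathbb E\int|\Xi\bar u|\,dt$ are all $o(T)$. Also, $\mathbb E\int u_1^2dt\le C\varepsilon T+o(T)$.

The quadratic variations of $\xi$ and $\mu$ grow at rates $1+\sigma^2$ and $\eta+\sigma^2$, and their covariation grows at rate $\sigma^2$. Integration by parts gives
$$
\mathbb E\int_0^T\xi\,d\xi=-\frac{1+\sigma^2}2\,T+o(T)
$$
and
$$
\mathbb E\int_0^T\mu\,d\xi=-\sigma^2T-\mathbb E\int_0^T(m\mu+\Xi)\,d\mu+o(T)=\Big(\frac m2(\eta+\sigma^2)-\sigma^2\Big)T+o(T).
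$$
Since $\mathbb E\int\ell_1u_1dt=\mathbb E\int(\theta\mu-\xi)\,d\xi$, we obtain
$$
\liminf_{T\to\infty}\frac{\bar J^1}T\ge g_0+\frac\theta2\big(m(\eta+\sigma^2)-\sigma^2\big)-C\varepsilon .
$$
Subtract the frozen rate $g_0$, let $\varepsilon\downarrow0$, and then let $m$ increase to its upper bound. ∎

## 5 Conclusion

For deep, identical pools with fees in a linear band, anticipating the rivals' trades moves the switching boundary towards the oracle price. Far from the horizon, the correction is the single factor $(M-1)/(M+1)$, whatever the level function and the oracle's volatility. Freezing the rivals leads instead to the collusive revenue rate.

Three questions remain open here: whether exact equilibria of the unrestricted game lie in a fixed band, whether the limits $h\to0$ and $T\to\infty$ commute, and what replaces (1.1) when the pools differ.

## Appendix A: Deep-pool estimates

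On the grid, $h\langle x\rangle\le C$. At a *boundary state*, where some coordinate equals $\pm Nh$, we also have $h\langle x\rangle\ge\rho/2$. Hence $h^{-2}\le Ch\langle x\rangle^3$ at such states.

With $v=h^2n$, Taylor's theorem gives
$$
\Delta_\pm=\psi'(v)\pm\tfrac{h^2}2\psi''(v)+O(h^4),\qquad Z_\pm=Z(v)\pm\tfrac{h^2}2Z'(v)+O(h^4).
$$
Moreover,
$$
\beta_++\beta_-=k\Delta_+\big[(Z_+-Z_-)-(R_+-R_-)\big]+k(\Delta_+-\Delta_-)(Z_--R_-).
$$
Using $k\psi'(0)Z'(0)=-1$, we obtain
$$
\beta^i_\pm=\pm h\ell_i+O(h^2\langle x\rangle^2),\qquad \beta^i_++\beta^i_-=-(1-\theta)h^2+O(h^3\langle x\rangle). \tag{A.1}
$$
These estimates are uniform in $\rho\le1$. We write $\mathcal L$ for the generator of $X$ under the fees being considered.

**Lemma A.1.** *For each $K$ there is $\kappa>0$ such that, under all predictable fees in the $K$-band,*
$$
\mathbb E_{t,x}\,e^{\kappa\langle X_s\rangle^2}\le e^{\langle x\rangle^2},\qquad t\le s\le T .
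$$
*The constant $\kappa$ can be chosen uniformly in $\rho\le1$.*

*Proof.* Let $F=e^{\gamma\langle x\rangle^2}$ with $0<\gamma\le1$. Then
$$
\nabla^j_\pm F=F\big(\pm2\gamma hx_j+O(\gamma h^2\langle x\rangle^2)\big),\qquad j=0,\dots,M.
$$
At interior states, $\alpha^j_\pm\le Ch^{-2}$ and $|\alpha^j_+-\alpha^j_-|\le C\langle x\rangle/h$. Therefore $\mathcal LF\le C\gamma\langle x\rangle^2F$.

The same bound holds at boundary states. A suppressed trade would increase $F$, and the two suppressed oracle jumps have a nonnegative total effect by convexity. With $\gamma_s=e^{-C(s-t)}$, the process $e^{\gamma_s\langle X_s\rangle^2}$ is thus a supermartingale. ∎

In particular, all moments of $X_s$ are bounded locally uniformly. Jensen's inequality also gives, for $t<t_1\le T$,
$$
\mathbb E_{t,x}\langle X_s\rangle^2\le\frac{\langle x\rangle^2}{\kappa},\qquad
\mathbb E_{t,x}\exp\Big(\frac\kappa{t_1-t}\int_t^{t_1}\langle X_s\rangle^2ds\Big)\le e^{\langle x\rangle^2}. \tag{A.2}
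$$

**Lemma A.2.** *Let the fees be nearly linear with speeds $u$, and let $\bar{\mathcal L}$ be the generator of the diffusion (2.1). For polynomials $F$ of degree at most two with bounded coefficients,*
$$
\mathcal LF=\bar{\mathcal L}F+O(h\langle x\rangle^3),\qquad r^i=\ell_iu_i-\frac{u_i^2}2-\frac{1-\theta}2+O(h\langle x\rangle^3). \tag{A.3}
$$
*Suppose that $g=\bar g+O(h\langle x\rangle^3)$, where $\bar g$ is such a polynomial with coefficients continuous in time. Then $\mathbb E_{t,x}\int_t^Tg\,ds$ differs from the corresponding expectation of $\bar g$ under (2.1) by $O(h)$, locally uniformly. In particular, $J^i=\bar J^i+O(h)$.*

*Proof.* First ignore the constraints at the boundary. By (A.1),
$$
\alpha^j_+-\alpha^j_-=\frac{u_j}h+O(\langle x\rangle^2),\qquad\alpha^j_++\alpha^j_-=\frac1{h^2}+O(\langle x\rangle^2).
$$
Since $\nabla^j_\pm F=\pm h\partial_jF+\frac{h^2}2\partial_{jj}F$, the first estimate follows. For the second, use (A.1) and
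$$
e^{\beta-f}(1+f)=1+\beta+\tfrac12\beta^2-\tfrac12f^2+O(h^3\langle x\rangle^3).
$$
The constraints change each expression only at boundary states, and by $O(h^{-2})=O(h\langle x\rangle^3)$.

The expectation of $\int_t^T\bar g\,ds$ under (2.1) is a polynomial $F(t,x)$ of degree at most two in $x$, and it solves $\partial_tF+\bar{\mathcal L}F+\bar g=0$. Apply Dynkin's formula to $F(s,X_s)$, and use (A.3) and Lemma A.1. ∎

## Appendix B: Proof of Theorem 2.2

Stars denote quantities under $f^*$. Define the residual
$$
\mathcal R^i:=\partial_tV^i+\mathcal L^*V^i+r^{*i}.
$$
By (2.2) and (A.3), $|\mathcal R^i|\le Ch\langle x\rangle^3$. Since $f^{*i}_\pm=-\nabla^i_\pm V^i$, arbitrary fees satisfy the exact identity
$$
\partial_tV^i+\mathcal LV^i+r^i=\mathcal R^i-\mathcal H^i+\mathcal G^i, \tag{B.1}
$$
where
$$
\mathcal H^i:=\sum_\pm\Big(\alpha^i_\pm\log\frac{\alpha^i_\pm}{\alpha^{*i}_\pm}-\alpha^i_\pm+\alpha^{*i}_\pm\Big)\ge0,\qquad
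\mathcal G^i:=\sum_{j\ne i}\sum_\pm(\alpha^j_\pm-\alpha^{*j}_\pm)\nabla^j_\pm V^i .
$$
Consequently,
$$
J^i-V^i=\mathbb E\int_t^T(\mathcal R^i-\mathcal H^i+\mathcal G^i)\,ds. \tag{B.2}
$$

### Part 1

Under $f^*$, we have $\mathcal H^i=\mathcal G^i=0$, so Lemma A.1 gives $J^i=V^i+O(h)$. If only pool $i$ deviates, then $\mathcal G^i=0$. For a deviation in the $K$-band, the same lemma gives $J^i\le V^i+O(h)$.

### Part 2

Let $\rho\le1$, and let pool $i$ deviate arbitrarily. The own trades of pool $i$ contribute $\sum_\pm\alpha^{*i}_\pm$ to $\mathcal R^i$, so suppressing one of them lowers $\mathcal R^i$. Hence
$$
\mathcal R^i\le C_1h\langle x\rangle^3+Ch^{-2}\,\mathbf 1_{\{\text{the oracle or a rival is at }\pm L\}},\qquad L:=Nh, \tag{B.3}
$$
with $C_1$ independent of $\rho$.

We first show that the deviator cannot drive a rival to the boundary. Put $\varepsilon:=\frac18\min_{[0,T]}a>0$. If $|x_0|\le L/2$ and a rival has $x_j\ge(1-\varepsilon)L$, then
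$$
u^*_j\le-a(x_j-x_0)+d(L-x_j)\le-2\varepsilon L .
$$
At such states,
$$
\mathcal Le^{x_j}\le e^{x_j}\big(u_j^*+C+Ch\langle x\rangle^2\big)\le e^{x_j}(-2\varepsilon L+C+C\rho L),
$$
with $C$ independent of $\rho$. This is negative if $\rho$, and then $h$, is small. At states with $x_j<(1-\varepsilon)L$, we have $\mathcal Le^{x_j-L}\le Ch^{-2}e^{-\varepsilon L}$.

By optional stopping, the probability that $X^j$ reaches $L$ before $|X^0|$ exceeds $L/2$ is at most $Ch^{-2}e^{-\varepsilon L}$, locally uniformly. The same holds for $-L$. Since $\mathcal Le^{\pm x_0}\le Ce^{\pm x_0}$, the probability that $|X^0|$ exceeds $L/2$ is at most $Ce^{-L/2}$. As $L\ge\rho/(2h)$, the last term of (B.3) contributes $O(h)$ to (B.2), uniformly over deviations.

Now put $Y:=C_1h\int_t^T\langle X_s\rangle^3ds$. By Girsanov's theorem for point processes (Brémaud, 1981, Chapter VI), $\mathbb E\int_t^T\mathcal H^ids$ is the relative entropy $H(\mathbb P\,|\,\mathbb P^*)$ of the law under the deviation. For bounded $Y$, the entropy inequality (Dupuis and Ellis, 1997, Section 1.4) states that
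$$
\mathbb EY-H(\mathbb P\,|\,\mathbb P^*)\le\log\mathbb E^*e^Y .
$$
We have $Y\le C\rho\int_t^T\langle X_s\rangle^2ds$. For small $\rho$, (A.2) therefore gives $\mathbb E^*e^{2Y}\le e^{\langle x\rangle^2}$. Hence
$$
\mathbb E^*e^Y\le1+\mathbb E^*[Ye^Y]\le1+\big(\mathbb E^*Y^2\;\mathbb E^*e^{2Y}\big)^{1/2}=1+O(h).
$$
Thus $J^i\le V^i+O(h)$ for every deviation. Together with part 1, this proves part 2.

### Parts 3 and 4

*Step 1: best responses.* Let $f$ be a Markov profile in the $K$-band, and let $U^i$ be the value of the best response of pool $i$ within the band. Let $\mathcal L^{-i}$ be the part of the generator due to the oracle and the rivals. The state space is finite, so by verification $U^i$ is the solution of
$$
\partial_tU^i+\mathcal L^{-i}U^i+\sum_\pm\;\max_{|s|\le Kh\langle x\rangle}\frac{e^{\beta^i_\pm-s}}{2h^2}\big(1+s+\nabla^i_\pm U^i\big)=h^{-2},\qquad U^i(T,\cdot)=0. \tag{B.4}
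$$
The derivative of $e^{-s}(1+s+q)$ in $s$ is $-e^{-s}(s+q)$. The maximiser $\hat f^i_\pm$ is therefore the projection of $-\nabla^i_\pm U^i$ onto the band.

If we insert $f=\hat f$ in (B.4) for all pools, we obtain a finite system of ordinary differential equations. Its right-hand side is locally Lipschitz and has linear growth. The global solution defines a Markov profile with zero $K$-regret. This proves the existence claim in part 4, and it remains to prove part 3.

*Step 2: the error equation.* Return to the given profile $f$. Set $E^i:=U^i-V^i$ and, on feasible trades,
$$
z^i_\pm:=\frac{f^i_\pm-f^{*i}_\pm}h,\qquad\delta^i_\pm:=\frac{f^i_\pm-\hat f^i_\pm}h,\qquad\Gamma^2:=\frac1{h^2}\sum_{i,\pm}(\nabla^i_\pm E^i)^2 .
$$
Both $|z|$ and $|\delta|$ are at most $C\langle x\rangle$. Since $f^*$ lies in the band and projections are $1$-Lipschitz, $|z|\le|\delta|+\Gamma$.

All feasible trades have intensities between $ch^{-2}$ and $Ch^{-2}$. It follows that
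$$
\mathcal H^i+|\mathcal G^i|\le C\langle x\rangle|z|\le C\langle x\rangle^2 .
$$
This holds for every profile in the band, so (B.2) and (A.2) give $|E^i|\le C\langle x\rangle^2$.

Let $\mathcal D^i\ge0$ be the amount by which the sum of maxima in (B.4) exceeds its value at $s=f^i_\pm$. We integrate the derivative in Step 1 between $\hat f^i_\pm$ and $f^i_\pm$. On this interval,
$$
|s-\hat f^i_\pm|\le|s+\nabla^i_\pm U^i|\le|s-\hat f^i_\pm|+|\nabla^i_\pm E^i|,
$$
because $\hat f^i_\pm$ is the point of the band nearest to $-\nabla^i_\pm U^i$. Hence
$$
c\sum_\pm|\delta^i_\pm|^2\le\mathcal D^i\le C\langle x\rangle(|\delta|+\Gamma).
$$

Equation (B.4) reads $(\partial_t+\mathcal L)U^i+r^i+\mathcal D^i=0$. Thus $U^i-J^i=\mathbb E\int_t^T\mathcal D^ids$, and the hypothesis on the regret gives
$$
\mathbb E_{t,x}\int_t^T|\delta|^2ds\to0\quad\text{locally uniformly.} \tag{B.5}
$$
Subtracting (B.1) from the equation for $U^i$, we also obtain
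$$
|(\partial_t+\mathcal L)E^i|\le C\langle x\rangle\big(|\delta|+\Gamma+h\langle x\rangle^2\big).
$$

*Step 3: an energy inequality.* Let $\Phi:=\sum_i(E^i)^2$. Applying the generator to a square produces the squared jumps weighted by their intensities. Keeping only the jumps of $E^i$ caused by pool $i$, we get
$$
(\partial_t+\mathcal L)\Phi\ge2\sum_iE^i(\partial_t+\mathcal L)E^i+c\,\Gamma^2 .
$$
By Step 2 and Young's inequality, there is $C_2$ such that
$$
(\partial_t+\mathcal L)\Phi+C_2\langle x\rangle^2\Phi\ge c|z|^2-C|\delta|^2-h^2\langle x\rangle^4 .
$$

Let $0<t_1-t\le t_*:=\kappa/(2C_2)$ and $\Lambda_s:=\exp\big(C_2\int_t^s\langle X_v\rangle^2dv\big)$. By (A.2), $\mathbb E\Lambda_{t_1}^2\le e^{\langle x\rangle^2}$. Dynkin's formula for $\Lambda\Phi$ and the Cauchy–Schwarz inequality give
$$
\Phi(t,x)+c\,\mathbb E\int_t^{t_1}|z|^2ds\le e^{\langle x\rangle^2/2}\,\Big\|\Phi(t_1,X_{t_1})+\int_t^{t_1}\big(C|\delta|^2+h^2\langle X_s\rangle^4\big)ds\Big\|_{L^2}. \tag{B.6}
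$$

*Step 4: backward induction.* Suppose that $\Phi(t_1,\cdot)\to0$ uniformly on bounded sets. This holds for $t_1=T$.

By Lemma A.1 and (B.5), the random variable inside the norm in (B.6) tends to zero in probability. It is bounded in $L^4$, because $\Phi\le C\langle x\rangle^4$ and $|\delta|\le C\langle x\rangle$. Both statements hold locally uniformly. The left-hand side of (B.6) therefore tends to zero locally uniformly for $t\in[t_1-t_*,t_1]$.

The step $t_*$ does not depend on $h$ or $t_1$, so finitely many steps cover $[0,T]$. Hence $U^i\to V^i$, and so $J^i\to V^i$. Finally, the Markov property, Lemma A.1 and the bound $\mathbb E_{t,x}\int_t^T|z|^2ds\le C\langle x\rangle^2$ let us add the estimates for $z$ over the steps. This gives $\mathbb E_{t,x}\int_t^T|z|^2ds\to0$ locally uniformly. ∎

## Appendix C: The frozen rule

We prove that, on the whole grid,
$$
f^{\circ i}_\pm=\pm h\frac{\tau}{1+\tau}\,\ell_i+O(h^2\langle x\rangle^2). \tag{C.1}
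$$
Fix $i$ and all coordinates except $x_i=hn$, and put $P:=\langle x\rangle^2-x_i^2\ge1$. For $-N\le n<N$, define
$$
q_n:=\beta_+(n)-f^\circ_+(n),\qquad\epsilon_n:=\beta_+(n)+\beta_-(n+1)=k\Delta_+(n)(R_--R_+).
$$
Then $\epsilon_n=O(h^2)$ and $\epsilon_n-\epsilon_{n-1}=O(h^4)$. Differentiating (3.1) in $\tau$ gives
$$
2h^2q_n'=e^{q_{n+1}}-e^{q_n}+e^{\epsilon_n-q_n}-e^{\epsilon_{n-1}-q_{n-1}},\qquad q_n(0)=\beta_+(n). \tag{C.2}
$$
The first term on the right is absent for $n=N-1$, and the last is absent for $n=-N$.

*Step 1: a uniform bound.* The matrix $A$ has nonnegative entries and $A\mathbf 1\le Ch^{-2}\mathbf 1$. Hence $Aw=e^{\tau A}A\mathbf 1\le Ch^{-2}w$. This bounds both $e^{q_n}$ and $e^{\epsilon_n-q_n}$, so $|q_n|\le C_0$ for some constant $C_0$.

*Step 2: a linear bound.* Consider the barrier
$$
\bar q_n:=K_1h\gamma_n,\qquad\gamma_n:=\big(Pe^{K_2\tau}+\min(x_i,0)^2\big)^{1/2}.
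$$
For large $K_1\ge1$, we have $q<\bar q$ at $\tau=0$. This follows from (A.1) when $x_i<0$, and from $Z_+(n)\le Z(0)$ when $x_i\ge0$. For large $K_1$, Step 1 also gives $q_{-N}<\bar q_{-N}$ at all times.

Suppose that $q$ first touches $\bar q$ at an index $n>-N$. Put $D_\pm:=\bar q_{n\pm1}-\bar q_n$. Then
$$
D_+\le0,\qquad|D_\pm|\le K_1h^2,\qquad D_++D_-\le2K_1h^3/\gamma_n .
$$
At the contact point, $\epsilon_n/2\le\bar q_n\le C_0$, and so $K_1h\le C_0/\gamma_n$. By (C.2),
$$
\begin{aligned}
2h^2q_n'&\le e^{\bar q_n}D_++e^{\epsilon_n-\bar q_n}D_-+CK_1^2h^4\\
&\le e^{\epsilon_n-\bar q_n}(D_++D_-)+CK_1^2h^4\le\frac{CK_1h^3}{\gamma_n},
\end{aligned}
$$
with $C$ independent of $K_2$. This also holds for $n=N-1$, where the absent term is positive.

On the other hand, $\bar q_n'\ge K_1K_2h/(2\gamma_n)$. For large $K_2$, we get $q_n'<\bar q_n'$, which is impossible at a first contact. The same argument applies to $\epsilon_n-q_n$ with the grid reflected. Hence $|q_n|\le Ch\langle x\rangle$.

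*Step 3: the expansion.* Put $v_n:=q_n-h\ell_i/(1+\tau)$ and $\tilde v_n:=\max_{|m-n|\le1}|v_m|$. For $-N<n<N-1$, the mean value theorem turns (C.2) into
$$
q_n'=\mathcal Mq_n+O(h^2),\qquad\mathcal MF_n:=\frac{\pi_+(F_{n+1}-F_n)+\pi_-(F_{n-1}-F_n)}{2h^2}.
$$
Here $\pi_+=e^{s_+}$ and $\pi_-=e^{\epsilon_n-s_-}$, with $s_\pm$ between $q_n$ and $q_{n\pm1}$. By Step 2, $|\pi_+-\pi_-|\le Ch\langle x\rangle$, and therefore $\mathcal M\langle x\rangle^2\le C\langle x\rangle^2$. Moreover,
$$
-\mathcal M(h\ell_i)=\frac{\pi_+-\pi_-}2=\frac{h\ell_i}{1+\tau}+O\big(\tilde v_n+h^2\langle x\rangle^2\big).
$$
It follows that
$$
|v_n'-\mathcal Mv_n|\le C\big(\tilde v_n+h^2\langle x\rangle^2\big).
$$

For large $K_3\ge1$, the function $K_3e^{K_4\tau}h^2\langle x\rangle^2$ strictly exceeds $|v_n|$ at $\tau=0$, by (A.1). It does so at the two end indices at all times, by Step 1. For large $K_4$, the last inequality excludes a first contact at any other index.

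Thus $v_n=O(h^2\langle x\rangle^2)$. Together with (A.1), this proves (C.1) for sells. The identity $f^\circ_-(n)=-f^\circ_+(n-1)$ gives it for buys. ∎
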